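\documentclass[journal,technote]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\def\R{\mathbb R}
\def\G{\mathcal G}
\def\id{\mathrm{id}}
\def\SL{\mathrm{SL}}
\def\T{\intercal}

\begin{document}

\title{Approximating every dissipative return map with feedback chains of three or more nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Some sign patterns make every linear system stable. We ask what they imply for autonomous nonlinear systems. Fix any strongly connected sign-stable network with negative self-loops and $n\geq3$ nodes. We prove that an embedding of the $(n-1)$-dimensional cube is a smooth limit of return maps of systems with these signs, in flux coordinates, if and only if it preserves orientation and does not expand volume. Each such network can thus produce chaos with $n-2$ expanding directions, although its Jacobian is sign-stable at every point. More generally, if a strongly connected network with negative self-loops contains a two-node negative feedback and admits one nondegenerate periodic orbit, then it can approximate every orientation-preserving embedding with small enough Jacobian. The prescribed dynamics occur in a thin tube around a periodic orbit.
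\end{abstract}

\section{Introduction}

An ecologist usually knows which species eats which long before knowing any rate law. The theory of \emph{sign stability} was made for this situation \cite{QR,MQ,May}. If every node damps itself, all linear systems on a signed network are stable exactly when its two-node cycles are negative and it has no longer cycles. Angulo and Slotine \cite{AS} sought a nonlinear version of this criterion. They decomposed sign-stable networks into \emph{feedback chains}, and obtained contraction when the ratios between reciprocal interactions, called asymmetries, are constant or vary slowly compared with the damping. A linear example with periodic coefficients showed that some quantitative condition is needed. That example is externally forced, so it leaves open what the signs imply for an autonomous system.

There are reasons to expect them to imply a lot. Cooperative networks converge from almost every initial state with a bounded trajectory \cite{Hirsch}, and monotone rings obey the Poincar\'e--Bendixson theorem in every dimension \cite{MPS,WM}. The known negative results concern more flexible classes. A Jacobian that is everywhere Hurwitz permits unbounded trajectories \cite{Cima} and periodic orbits \cite{BL}, the latter even in dimension three \cite{CR}, but there only the spectrum is prescribed. Smale \cite{Smale} embedded arbitrary dynamics in competitive systems in which every node acts on every other. The networks of Vakulenko and Radulescu \cite{VR} approximate arbitrary dynamics, with their size and weights chosen according to the target. A feedback chain has far less freedom. It has only $n-1$ links, and if it is a path, then each equation is a monotone function of at most three variables.

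In this note we determine which return maps a feedback chain can approximate. For every chain with three or more nodes, the only restriction is the one given by Liouville's formula. The network is fixed in advance, no auxiliary nodes are added, and the maps have the full dimension $n-1$. Section II states the results and Section III proves the two theorems. Section IV derives their dynamical consequences and discusses their scope, and Section V concludes.

\section{Problem statement and main results}

A \emph{signed network} $\G$ on $n$ nodes is a matrix of signs $s_{ij}\in\{-1,0,1\}$, where we always require $s_{ii}=-1$. For $i\neq j$ it has an edge $j\to i$ when $s_{ij}\neq0$, and then $j$ is an in-neighbor of $i$. Cycles are directed and exclude self-loops. The sign of a cycle is the product of the signs of its edges. A \emph{system on $\G$} is an equation
\begin{equation}\label{system}
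\dot x=f(x),\qquad x\in\R^n,
\end{equation}
where $f$ is $C^\infty$ and $a_{ij}(x)=\partial f_i/\partial x_j$ has sign $s_{ij}$ at every point.

A \emph{feedback chain} is obtained from a tree by turning each link into a negative $2$-cycle. The sign-stable networks are those whose strongly connected components are feedback chains or single nodes \cite{MQ,AS}.

Put $m=n-1$ and $B=[-1,1]^m$. A \emph{section} of \eqref{system} is an embedding $\sigma:U\to\R^n$ of an open set $U\supset B$ of $\R^m$ such that $\det[f\circ\sigma,D\sigma]$ is a nonzero constant. This says that $\sigma$ is transverse to the flow and that volume in $U$ measures flux. Every transverse hypersurface has such coordinates locally. We call $R:B\to U$ a \emph{return map} if the trajectory from $\sigma(s)$ first meets $\sigma(U)$ again at $\sigma(R(s))$, after a time $\tau(s)$ that is smooth in $s$. Liouville's formula gives
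\begin{equation}\label{liouville}
\det DR(s)=\exp\int_0^{\tau(s)}\dv f(x(t))\,dt\ \in(0,1).
\end{equation}

\begin{definition}
A smooth map $\Phi:B\to\R^m$ is \emph{realizable on $\G$} if, for every $r$ and $\epsilon>0$, some system on $\G$ with bounded forward trajectories has a return map $R$ with $\|R-\Phi\|_{C^r(B)}<\epsilon$.
\end{definition}

The main theorem says that \eqref{liouville} is the only obstruction.

\begin{theorem}\label{main}
Let $\G$ be a feedback chain with $n\geq3$ nodes or, more generally, a strongly connected signed network in which a negative $2$-cycle shares a node with another $2$-cycle. A smooth embedding $\Phi:B\to\R^{n-1}$ is realizable on $\G$ if and only if
$$0<\det D\Phi\leq1\quad\text{on }B.$$
\end{theorem}

We deduce it from a statement about a wider class of networks. A periodic orbit $\gamma$ of minimal period $T$ is \emph{nondegenerate} if its linearized return map does not have the eigenvalue $1$. Set $\kappa(\gamma)=\exp\int_0^T\dv f(\gamma(t))\,dt$. Let $\kappa(\G)\in[0,1]$ be the supremum of $\kappa(\gamma)$ over the nondegenerate periodic orbits of all systems on $\G$, or zero if there are none.

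\begin{theorem}\label{general}
Let $\G$ be strongly connected and contain a negative $2$-cycle. Then every smooth embedding $\Phi:B\to\R^{n-1}$ with $0<\det D\Phi\leq\kappa(\G)$ is realizable on $\G$.
\end{theorem}

For these networks, the existence of one robust oscillation already gives all sufficiently dissipative dynamics.

\begin{corollary}\label{chaos}
Let $\G$ be as in Theorem~\ref{general} with $\kappa(\G)>0$, for instance a feedback chain with $n\geq3$. Each of the following occurs in some system on $\G$:
\begin{itemize}
\item[(i)] a hyperbolic horseshoe with $n-2$ expanding directions, the most that negative divergence allows;
\item[(ii)] if $n\geq4$, a uniformly hyperbolic strange attractor;
\item[(iii)] given a smooth flow on a closed manifold $N\subset\R^{n-2}$ and $r\geq1$, a return map with an attracting invariant $C^r$ copy of $N$, on which it is as $C^r$-close as desired to the time-one map of the flow.
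\end{itemize}
\end{corollary}

\begin{corollary}\label{criterion}
Let $\G$ be sign-stable. All bounded trajectories of all systems on $\G$ converge to an equilibrium if and only if every strongly connected component of $\G$ has at most two nodes.
\end{corollary}

\noindent\emph{Example 1:} We show that $\kappa(\G)=1$ for the networks of Theorem~\ref{main}. The divergence-free system
\begin{equation}\label{seed}
\dot x_1=-u+\epsilon uh,\qquad \dot u=x_1,\qquad \dot v=2x_1^2-1,
\end{equation}
with $h=v^2-u^2(1-u^2)$, has the solution $x_1=\cos t$, $u=\sin t$, $v=\sin t\cos t$ for every $\epsilon$. In the transverse coordinates $V=x_1^2+u^2-1$ and $W=v-ux_1$ we have $h=2ux_1W+u^2V+W^2$ and
$$\dot V=2\epsilon x_1uh,\qquad \dot W=V-\epsilon u^2h .$$
At $\epsilon=0$ the linearized return map is $(V,W)\mapsto(V,W+2\pi V)$. For every $\epsilon$ its determinant is $1$, and by variation of constants its trace is
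$$2+8\pi\epsilon\int_0^{2\pi}\!u^2x_1^2\,dt+O(\epsilon^2)=2+2\pi^2\epsilon+O(\epsilon^2).$$
So the orbit is nondegenerate for small $\epsilon\neq0$.

Set $x_2=u+v/16$ and $x_3=u-v/16$. For $|x_1|<2$, both $\dot x_2$ and $\dot x_3$ are functions of $x_1$ with positive derivative, and $\dot x_1$ is a small perturbation of $-(x_2+x_3)/2$ that depends only on $x_2,x_3$. This gives two negative $2$-cycles through node 1. Taking $x_3=u+v/8$ instead gives $-u=x_3-2x_2$, so that one cycle is negative and the other positive. Up to reversing coordinates, one of these patterns is contained in $\G$.

Give each remaining node the equation $\dot x_k=-\eta x_k$, and then add $\eta'\sum_js_{ij}x_j$ to every $f_i$. For $0<\eta'\ll\eta$ the orbit persists, and the field has the signs of $\G$ on a box around it. It extends to a system on $\G$ by \eqref{extend} below. Finally, $\kappa(\gamma)\to1$ as $\eta\to0$.
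\vspace*{0.1cm}

The proof of Theorem~\ref{general} has three parts. We first put a periodic orbit in general position (Proposition~\ref{generic}). We then steepen the response of a single node near that orbit. The signs allow such ``kicks'' in one direction only, yet their compositions approximate every linear volume-preserving map of the transverse space (Proposition~\ref{linear}). These maps and the nonlinear kicks then generate all dissipative embeddings (Proposition~\ref{dense}).

Several tools are borrowed. Perturbing along a periodic orbit goes back to Franks \cite{Franks}, and obtaining universal dynamics from rescaled compositions of shears to Turaev \cite{Turaev}. The high-gain limits follow the saturation method of Jurdjevic and Kupka \cite{JK}. The decomposition of divergence-free fields into shears is due to Anders\'en \cite{Andersen}. Results close to the first step of Proposition~\ref{generic} appear in \cite{GRW,Joly}.

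\section{Proof of the main results}

Let $\G$ be as in Theorem~\ref{general}. For $n=2$, Bendixson's criterion gives $\kappa(\G)=0$, so assume $n\geq3$. By strong connectivity, some edge enters the negative $2$-cycle from a third node. After relabeling and reversing coordinates,
$$s_{12}=-1,\qquad s_{21}=s_{13}=1.$$

It is enough to obtain the correct signs on a compact box $K$. Given a smaller box $K'$ in its interior, choose a smooth map $p(x)=(p_i(x_i))_i$ into $K$, equal to the identity on $K'$, with $0<p_i'\leq1$. Then
\begin{equation}\label{extend}
f(p(x))+p(x)-x
\end{equation}
is a system on $\G$, equals $f$ on $K'$, and has bounded forward trajectories. All the orbits used below lie in the interior of $K'$.

\subsection{Coordinates transverse to a trajectory.}

Say that a vector field \emph{follows} $\G$ if its $i$-th component depends only on $x_i$ and on the in-neighbors of $i$, with no condition on signs. Let $\gamma$ be a trajectory of such a field $f$, and put $A(t)=Df(\gamma(t))$. The equation $\dot\xi=A\xi$ has the solution $\dot\gamma$, so it acts on the quotients $E_t=\R^n/\R\dot\gamma(t)$. Define
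$$\nu=\dot\gamma_2/\dot\gamma_3,\quad Q=dx_2-\nu\,dx_3,\quad a=QAe_1=a_{21}-\nu a_{31},$$
and suppose that $\dot\gamma_3\neq0$ and $a\neq0$ near a time $t_0$. We use the normal form for a system with input $e_1$ and output $Q$ of relative degree two \cite{Isidori}.

The first three coordinates of $\dot\gamma,e_1,Ae_1$ have determinant $\pm\dot\gamma_3a$. Hence for each $k\geq4$ there is a unique covector $Z_k\in dx_k+\mathrm{span}(dx_1,dx_2,dx_3)$ that vanishes on these three vectors. Let $Z$ have rows $Z_k$. Then
$$y_0=Q\xi,\qquad w_0=(\dot Q+QA)\xi,\qquad z_0=Z\xi$$
are coordinates on $E_t$ in which $e_1=(0,a,0)$. Since $(\dot Z+ZA)e_1=0$, the equation becomes
$$\dot y_0=w_0,\quad \dot w_0=\alpha_0y_0+\beta w_0+c_0z_0,\quad \dot z_0=Dz_0+b_0y_0 .$$
Solve $\dot g=-\beta g/2$ and $\dot Y=DY$ with $g(t_0)=1$ and $Y(t_0)=I$. In the coordinates $y=gy_0$, $w=\dot y$, $z=Y^{-1}z_0$ we get
\begin{equation}\label{normal}
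\dot y=w,\qquad \dot w=\alpha(t)y+c(t)z,\qquad \dot z=b(t)y,
\end{equation}
with $b=Y^{-1}b_0/g$, $c=gc_0Y$ and $e_1=(0,ga,0)$.

Let $\Delta$ be the Wronskian at $t_0$ of the $2(n-3)$ entries of $b$ and $c$, with $\Delta=1$ if $n=3$. By construction, $\Delta$ is a rational function of the Taylor coefficients of $f$ at $\gamma(t_0)$ up to some order $d$ depending only on $n$. It is defined wherever $f_3\neq0$ and $a\neq0$. Let $\mathcal J$ be the vector space of Taylor polynomials of order $d$ of fields that follow $\G$.

\begin{lemma}\label{wronskian}
The function $\Delta$ is not identically zero on $\mathcal J$.
\end{lemma}

\begin{proof}
Let $n\geq4$. Take $f(x)=Ax+v$ and $\gamma(0)=0$, where the constant matrix $A$ follows $\G$ and has distinct real eigenvalues, and $v$ is an eigenvector with $v_3=1$. Then $\dot\gamma$ is parallel to $v$, so $Q,Z,\beta,D,b_0,c_0$ are constant, and
$$b=e^{(\beta/2-D)t}b_0,\qquad c=c_0e^{(D-\beta/2)t}.$$
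Thus $\Delta\neq0$ if $b_0$ is cyclic for $D$, $c_0^\T$ is cyclic for $D^\T$, and no two eigenvalues of $D$, possibly equal, add up to $\beta$.

A left eigenvector $\eta$ of $D$ with $\eta b_0=0$ gives a left eigenvector $\eta Z$ of $A$ that vanishes on $e_1$. An eigenvector of $D$ in $\ker c_0$ gives an eigenvector of $A$ in $\ker Q$ that is not parallel to $v$. It therefore suffices to arrange that:
\begin{itemize}
\item[(a)] no left eigenvector of $A$ vanishes on $e_1$;
\item[(b)] $Q$ vanishes on no eigenvector other than multiples of $v$;
\item[(c)] $a\neq0$, and no two eigenvalues of $D$ add up to $\beta$.
\end{itemize}

Choose distinct numbers $d_1,\dots,d_n$ with $d_k+d_l\neq d_1+d_2$ for $k,l\geq4$. Let $\mathcal U$ be a small ball around $\diag(d_k)$ among the matrices that follow $\G$. On $\mathcal U$ the right and left eigenvectors $v^k$ and $u^k$, normalized to have $k$-th entry $1$, are analytic. Take $v=v^3$. If $a_{21}$ is the only nonzero off-diagonal entry, then $a=a_{21}$, $\beta=d_1+d_2$ and $D=\diag(d_4,\dots,d_n)$. So (c) holds on a nonempty open subset of $\mathcal U$.

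It remains to see that none of the analytic functions $u^k_1$, and $v^k_2-v^3_2v^k_3$ for $k\neq3$, vanishes identically. For the first, put a small weight $\epsilon$ on the edges of a simple path from $1$ to $k$, and zero on all other edges. Then $u^k_1\neq0$. For the second, do the same with a simple path from $k$ to $2$. If it avoids node 3, the function equals $v_2^k\neq0$. Otherwise it equals
$$v^k_3\Big(\prod_j\frac{\epsilon}{d_k-d_j}-\prod_j\frac{\epsilon}{d_3-d_j}\Big),\qquad v_3^k\neq0,$$
where $j$ runs over the nodes after 3 on the path. This is nonzero after a small change of $d_k$.
\end{proof}

\subsection{Periodic orbits in general position.}

Let $\pi$ be the projection onto the variables of $f_1$, namely $x_1$ and the in-neighbors of node 1. Call a time $t$ \emph{simple} if the closed curve $\pi\gamma$ passes through $\pi\gamma(t)$ only once per period.

\begin{proposition}\label{generic}
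Let a system on $\G$ have a nondegenerate periodic orbit. After an arbitrarily small perturbation on $K$, the continued orbit $\gamma$ has an open interval $\mathcal I$ of simple times on which $\dot\gamma_3\neq0$, $\nu>0$, $a>0$, and the Wronskian of $(b,c)$ does not vanish.
\end{proposition}

\begin{proof}
All perturbations follow $\G$ and are $C^\infty$-small on $K$. They therefore keep the signs, and the orbit continues with a nearby minimal period $T$. By approximating each $f_i$ with a polynomial, we may assume before each step that $\gamma$ is analytic.

Suppose $f$ is replaced by $f+\epsilon G$, and fix the phase of the orbit by a transverse hyperplane. By nondegeneracy and variation of constants, the derivatives at $\epsilon=0$ of the period and of the orbit are bounded by
\begin{equation}\label{L1}
C\int_0^T|G(\gamma(t))|\,dt,
\end{equation}
where $C$ does not depend on $G$. Below, $\chi$ is a bump function equal to $1$ near $0$.

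\emph{Step 1: periods.} Fix an integer $k\geq2$, and let $\mathcal V$ be the set of nodes whose coordinate has period $T/k$. It is not the set of all nodes. If it is nonempty, there is an edge $j\to i$ with $j\notin\mathcal V$ and $i\in\mathcal V$. Choose $t_1$ with $\gamma_j(t_1)\neq\gamma_j(t_1+T/k)$, and add $\epsilon\chi((x_j-\gamma_j(t_1))/\rho)$ to $f_i$.

Since $\gamma_j$ is analytic and nonconstant, \eqref{L1} tends to zero with $\rho$. So, for the continued orbit and period, $\dot\gamma_i(t_1)-\dot\gamma_i(t_1+T/k)$ has derivative $1+o(1)$ at $\epsilon=0$. Taking $\rho$ and then $\epsilon$ small removes $i$ from $\mathcal V$ and adds no node to it. By repetition we make $\mathcal V$ empty.

Doing this for $k=2$ makes every coordinate nonconstant. A function of period $T/k$ varies by at most $T/k$ times its maximal slope. Hence there is $k_0$ such that, for all nearby systems, $\gamma_1$ has no period $T/k$ with $k>k_0$. After treating $k=3,\dots,k_0$, the minimal period of $\gamma_1$ is $T$. These properties survive further small perturbations.

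\emph{Step 2: Taylor coefficients.} Let $x^0$ be a point of $\gamma$ where $x_2$ is maximal. For $G\in\mathcal J$, add $\chi((x_i-x_i^0)/\rho)G_i(x-x^0)$ to each $f_i$. Let $x(G)$ be the point near $x^0$ where the continued orbit meets a fixed transverse hyperplane through $x^0$. By \eqref{L1} and Step 1, the derivative of $x(G)$ at $G=0$ tends to zero with $\rho$.

Consider the map $\mathcal J\to\mathcal J$, defined near $0$, that sends $G$ to the Taylor polynomial of the perturbed field at $x(G)$. Its derivative at $0$ is $\id+o(1)$. For small fixed $\rho$, it therefore maps neighborhoods of $0$ onto neighborhoods of the original Taylor polynomial, which has $f_2=0$ and $a_{21}>0$. Any such neighborhood contains an open set on which $f_3\neq0$ and $\nu=f_2/f_3$ is positive and so small that $a>0$. By Lemma~\ref{wronskian}, this set has a point with $\Delta\neq0$. After the corresponding perturbation, all the required inequalities hold on an interval of times. They persist under polynomial approximation.

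\emph{Step 3: simple times.} Suppose that uncountably many times are not simple. Consider the pairs $(t,t')$ with $t\not\equiv t'$ modulo $T$, $\pi\gamma(t)=\pi\gamma(t')$ and $\dot\gamma_1(t)\neq0$. They are uncountable, so one of them is a limit of others. As $f_1$ depends only on $\pi x$, we have $\dot\gamma_1(t')=\dot\gamma_1(t)$.

Near this pair, the equation $\gamma_1(\theta)=\gamma_1(\tau)$ defines an analytic function $\theta(\tau)$. The identity theorem gives $\pi\gamma(\theta(\tau))=\pi\gamma(\tau)$. It follows that $\dot\gamma_1(\theta(\tau))=\dot\gamma_1(\tau)$, and hence $\theta'=1$. So $t'-t$ is a period of $\gamma_1$, contrary to Step 1.

The interval from Step 2 thus contains a simple time. All nearby times are simple too, because $\dot\gamma_3\neq0$ there.
\end{proof}

\subsection{Kicks that respect the signs.}

Fix $f$, $\gamma$ and $\mathcal I$ as in Proposition~\ref{generic}. Over $\mathcal I$ the orbit is a graph $x_j=\Gamma_j(x_3)$, with $\Gamma_2'=\nu>0$. Put
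$$\ell_Q=x_2-\Gamma_2(x_3),\qquad \ell_P=x_1-\Gamma_1(x_3)+\mu\ell_Q .$$
Shrink $\mathcal I$ and take $\mu>0$ so large that $\Gamma_1'+\mu\Gamma_2'>0$. Then both functions satisfy
\begin{equation}\label{signs}
-s_{1j}\,\partial\ell/\partial x_j\geq0\quad\text{for all }j.
\end{equation}
Their differentials along $\gamma$ are $Q(t)$ and a covector $P(t)$. Both vanish on $\dot\gamma$, and $Qe_1=0$, $Pe_1=1$.

Identify $E_t$ with $\R^m$ through $(y,w,z)$, and let $M(t',t)$ be the transition matrix of \eqref{normal}. A \emph{kick at time $t$} is the time-one map on $E_t$ of the field $-\psi(\lambda\xi)e_1$, where $\lambda$ is $Q(t)$ or $P(t)$, and $\psi$ is smooth, bounded and nondecreasing. Since $ga>0$, the kicks with $\lambda=Q$ are exactly the shears
\begin{equation}\label{shear}
(y,w,z)\mapsto(y,w-\psi(y),z)
\end{equation}
with $\psi$ of this kind. A \emph{word} on $[t,t']\subset\mathcal I$ is a composition
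$$M(t',t_k)K_kM(t_k,t_{k-1})\cdots K_1M(t_1,t),$$
where $t\leq t_1\leq\dots\leq t_k\leq t'$ and $K_i$ is a kick at $t_i$. Let $\mathcal R(t,t')$ be the closure of the set of these words. Here and below, maps of $\R^m$ converge when all their derivatives converge uniformly on compact sets. Composition is continuous in this topology.

Fix $t_-<t_+$ in $\mathcal I$, and let $L:E_{t_+}\to E_{t_-+T}=E_{t_-}$ be the linearized flow along the rest of the orbit. Since \eqref{normal} has trace zero, $\det L=\kappa(\gamma)$.

\begin{lemma}\label{kicks}
For every $F\in\mathcal R(t_-,t_+)$, the restriction of $L\circ F$ to $B$ is realizable on $\G$.
\end{lemma}

\begin{proof}
Realizable maps form a closed set, so we may take $F$ to be a word whose kicks occur at distinct interior times $t_i$. Let $\ell_i$, $\lambda_i$ and $\psi_i$ be the data of the $i$-th kick. Since $t_i$ is simple, there is a bump function $\zeta_i(\pi x)\geq0$ whose support meets $\pi\gamma$ only for $t$ near $t_i$, with $\int_0^T\zeta_i(\pi\gamma)\,dt=1$. Replace $f_1$ by
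\begin{equation}\label{modified}
f_1(x)-\delta\sum_i\zeta_i(\pi x)\,\psi_i(\ell_i(x)/\delta).
\end{equation}
This changes $a_{1j}$ by $-\sum_i\zeta_i\psi_i'\,\partial_j\ell_i+O(\delta)$, and not at all if $s_{1j}=0$. By \eqref{signs}, the signs on $K$ are unchanged for small $\delta>0$.

Write $x=\gamma(t)+\delta\xi$. Since $\ell_i(\gamma(t))=0$ on $\mathcal I$, the equation for $\xi$ extends smoothly to $\delta=0$, where it reads
\begin{equation}\label{limit}
\dot\xi=A(t)\xi-\sum_i\zeta_i(\pi\gamma(t))\,\psi_i(\lambda_i(t)\xi)\,e_1 .
\end{equation}
This equation acts on the quotients $E_t$.

Identify $E_{t_-}$ with the hyperplane $\xi_3=0$. Use the transversal $\gamma(t_-)+\delta U$, where $U$ is a large open cube. At time $t_-+T+\delta\tau$, the rescaled position $(x-\gamma(t_-))/\delta$ tends to $\tau\dot\gamma(t_-)+\xi(t_-+T)$. By the implicit function theorem, the return map on $B$ converges in $C^\infty$ to the period map of \eqref{limit} on the quotient. This return is the first, because the trajectory stays within $O(\delta)$ of $\gamma(t)$.

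The normalized flux density on $U$ tends to $1$ in $C^\infty$. Replacing the first coordinate by the integral of this density along that coordinate gives a section in the sense of Section II, with the same limit.

Finally, shrink the supports of the $\zeta_i$. By Gronwall's inequality, applied also to the derivatives, the period map of \eqref{limit} on the quotient tends to $L\circ F$.
\end{proof}

\subsection{From one-signed kicks to all linear volume-preserving maps.}

Let $\mathcal S$ be the intersection of the sets $\mathcal R(t,t')$ over all $t<t'$ in $\mathcal I$. It is closed, and it is closed under composition because an interval can be split in two.

\begin{proposition}\label{linear}
The set $\mathcal S$ contains $\SL_m(\R)$ and the shears \eqref{shear} with arbitrary smooth $\psi$. It also contains the time-one maps of $-\psi(y)\partial_y$ for all bounded nondecreasing smooth $\psi$.
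\end{proposition}

\begin{proof}
Call $F$ \emph{instantaneous at $t$} if $M(t',t)F\in\mathcal R(t,t')$ for all $t'>t$ in $\mathcal I$. Every word on $[t,t']$ is a limit of words whose first kick comes after $t$, so such an $F$ satisfies $\mathcal R(t,t')F\subset\mathcal R(t,t')$. Hence the maps that are instantaneous at $t$ form a closed semigroup, and they may be used in words as if they were kicks. Any limit as $h\to0$ of words occupying $[t,t+O(h)]$ is instantaneous at $t$. So are the shears \eqref{shear} with $\psi$ nondecreasing and unbounded.

By \eqref{normal}, in blocks corresponding to $(y,w,z)$, the matrix $M(t+h,t)$ is
\begin{equation}\label{table}
\begin{pmatrix}
1+O(h^2)&h+O(h^3)&O(h^2)\\
O(h)&1+O(h^2)&hc(t)+O(h^2)\\
hb(t)+O(h^2)&O(h^2)&I+O(h^3)
\end{pmatrix}.
\end{equation}
Write $\Lambda_\theta=\diag(\theta,1/\theta,I)$, and let $U_k$ be the shear $w\mapsto w-ky$.

\emph{Step 1: scalings, and shears of either sign.} For $\theta>0$ put $k=1+1/\theta$, and consider
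$$U_{k/(\theta h)}\,M(t+h+\theta h,t+h)\,U_{k/h}\,M(t+h,t).$$
In the variables $(y,hw,z)$ this is the direct sum of $I$ and
$$\begin{pmatrix}1&0\\-\frac k\theta&1\end{pmatrix}\!
\begin{pmatrix}1&\theta\\0&1\end{pmatrix}\!
\begin{pmatrix}1&0\\-k&1\end{pmatrix}\!
\begin{pmatrix}1&1\\0&1\end{pmatrix}
=\begin{pmatrix}-\theta&0\\0&-\frac1\theta\end{pmatrix},$$
with errors $O(h^2)$ in the first two rows and $O(h)$ in the others. In the original variables it therefore tends to $\Lambda_{-\theta}$. By composition, every $\Lambda_\theta$ with $\theta\neq0$ is instantaneous.

Now let $\psi$ be smooth with compact support. For small $h$ the function $ky/(\theta h)+\psi(y)$ is increasing, so it may be used in the last kick. The limit is then $\Lambda_{-\theta}$ followed by \eqref{shear}. By composition and closure, \eqref{shear} is instantaneous for every smooth $\psi$.

\emph{Step 2: the group $\SL_2$.} For $s>0$ and $\theta^2=s/h$, \eqref{table} shows that $\Lambda_\theta M(t+h,t)\Lambda_\theta^{-1}$ tends to the shear $y\mapsto y+sw$. For $s=1$, multiplying on both sides by $U_1$ gives a quarter turn. Its powers and the $U_k$ generate $\SL_2(\R)$ acting on $(y,w)$, so this whole group is instantaneous.

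\emph{Step 3: coupling to $z$.} For a column $\bar b$ and a row $\bar c$, define
$$H(\bar b,\bar c):(y,w,z)\mapsto(y,\ w+\bar cz,\ z+\bar by).$$
For $s\neq0$ and $\theta=s/h$, the matrix $\Lambda_\theta^{-1}M(t+h,t)\Lambda_\theta$ equals
$$\begin{pmatrix}
1+O(h^2)&O(h^3)&O(h^3)\\
O(1/h)&1+O(h^2)&sc(t)+O(h)\\
sb(t)+O(h)&O(h^3)&I+O(h^3)
\end{pmatrix}.$$
A further shear $U_k$ with $k=O(1/h)$ removes the large entry and changes the others by $O(h^2)$. So $H(sb(t),sc(t))$ is instantaneous at $t$ for every real $s$.

\emph{Step 4: cancelling the drift.} The product of $y\mapsto y-hw$, $U_{h\alpha(t)}$ and $H(-hb(t),-hc(t))$ is instantaneous at $t$, and it equals $M(t+h,t)^{-1}+O(h^2)$ locally uniformly in $t$. Insert these products at the points of finer and finer partitions of an interval. This shows that $\id\in\mathcal S$. Consequently, a map that is instantaneous at $t$ lies in $\mathcal R(t,t')$ for all $t'>t$. In particular, $\mathcal S$ contains the maps of Steps 1 and 2.

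\emph{Step 5: the group $\SL_m$.} Since the Wronskian does not vanish, the vectors $(b(t),c(t))$ span $\R^{2(n-3)}$ on every subinterval. Any pair $(\bar b,\bar c)$ is thus a sum $\sum_is_i(b(t_i),c(t_i))$ with the $t_i$ inside a given subinterval. Apply the corresponding maps of Step 3 in time order, with the identity in between. Their product is $H(\bar b,\bar c)$ up to a shear $U_k$, which we can undo. So $H(\bar b,\bar c)\in\mathcal S$.

With $\SL_2(\R)$, this gives every elementary matrix that adds a multiple of $y$ to another coordinate, or a multiple of another coordinate to $y$. These generate $\SL_m(\R)$.

Finally, since $Pe_1=1$ and $m\geq2$, an element of $\SL_m(\R)$ conjugates $-\psi(P\xi)e_1$ to $-\psi(y)\partial_y$. The kicks with $\lambda=P$ then give the last assertion.
\end{proof}

\subsection{From linear maps to all dissipative embeddings.}

In this subsection, points of $\R^m$ are written $\xi=(\xi_1,\xi')$ with $\xi_1=y$.

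\begin{proposition}\label{dense}
Every smooth embedding $\Phi:B\to\R^m$ with $0<\det D\Phi<1$ is a $C^\infty$ limit on $B$ of elements of $\mathcal S$.
\end{proposition}

\begin{proof}
Let $\mathcal C$ be the set of smooth vector fields $X$ on $\R^m$ for which there are $F_h\in\mathcal S$ with $(F_h-\id)/h\to X$ as $h\downarrow0$. It is a closed convex cone. It is invariant under conjugation by any diffeomorphism that lies in $\mathcal S$ together with its inverse. By the convergence of Euler's method, applied also to derivatives, the forward flow of any $X\in\mathcal C$ is a limit of elements of $\mathcal S$ on each compact set where it is defined.

\emph{Step 1: divergence-free fields.} Conjugating shears by $\SL_m(\R)$ shows that $\psi(\lambda\xi)v\in\mathcal C$ for every smooth $\psi$, covector $\lambda$ and vector $v$ with $\lambda v=0$. By the Poincar\'e lemma, a divergence-free field is a sum of fields $(\partial_jq)\partial_i-(\partial_iq)\partial_j$. Each function $q$ is a limit of polynomials, and polynomials are linear combinations of powers $(\lambda\xi)^k$. For such a power the field has the form above, with $v=\lambda_j\partial_i-\lambda_i\partial_j$. Hence $\mathcal C$ contains all divergence-free fields. In particular, $\mathcal S$ contains the translations and the maps $\xi_1\mapsto\xi_1+q(\xi')$.

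\emph{Step 2: nonpositive divergence.} By Step 1, whether $X\in\mathcal C$ depends only on $\dv X$. The functions $-\dv X$ with $X\in\mathcal C$ form a convex cone $\mathcal D$. This cone is closed, since integration in $\xi_1$ is a continuous right inverse of the divergence.

By Proposition~\ref{linear}, $\mathcal D$ contains every bump function $\chi(\xi_1)\geq0$. It therefore contains all translates of $\chi(\xi_1+kq(\xi'))$, and also the convolution of this function with any bump function $\rho\geq0$ on $\R^m$. Take $q\geq0$ vanishing exactly on a small ball $O$ around the origin. As $k\to\infty$, dominated convergence gives
$$\rho*\big(\chi(\xi_1)\mathbf 1_O(\xi')\big)\in\mathcal D .$$
Normalizing the second factor and shrinking its support gives $\rho\in\mathcal D$. By closure, $\mathcal C$ contains every field with $\dv X\leq0$.

\emph{Step 3: an isotopy.} Extend $\Phi$ to an embedding of a slightly larger cube $B'$ on which $J=\det D\Phi$ still lies in $(0,1)$. We join $\id$ to $\Phi$ by a piecewise smooth path of embeddings $\Phi_\tau$ of $B'$ whose Jacobian is nonincreasing in $\tau$. Begin with
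$$\Psi_\tau(\xi)=\Big(\int_0^{\xi_1}\big(1-\tau+\tau J(s,\xi')\big)\,ds,\ \xi'\Big),\quad 0\leq\tau\leq1,$$
whose Jacobian is $1-\tau+\tau J$. The map $\Theta=\Phi\circ\Psi_1^{-1}-\Phi(0)$ is a volume-preserving embedding of $\Omega=\Psi_1(B')$ that fixes the origin. It suffices to join $\Theta$ to the identity through volume-preserving embeddings of $\Omega$.

The matrices $N_s=\diag(s,1,\dots,1)$ with $0<s\leq1$ map $\Omega$ into itself. For small $s_0$, the set $N_{s_0}\Omega$ lies in a box that is centered at the origin and contained in $\Omega$. Consider $N^{-1}\Theta N$, first for $N=N_s$ with $s$ going from $1$ to $s_0$, and then for $N=sN_{s_0}$ with $s$ going from $1$ to $0$. This path extends smoothly to $s=0$ and ends in the connected group $\SL_m(\R)$, as required.

\emph{Step 4: conclusion.} The velocity $X_\tau$ of the isotopy is defined on $\Phi_\tau(B')$ and has nonpositive divergence. Let $B''$ be a cube strictly between $B$ and $B'$. We claim that, on $\Phi_\tau(B'')$, the field $X_\tau$ agrees with an element of $\mathcal C$.

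The pullback $\omega$ by $\Phi_\tau$ of the flux form of $X_\tau$ satisfies $d\omega=-\rho\,d\xi$ with $\rho\geq0$. Multiply $\rho$ by a cutoff that is supported inside $B'$ and equals $1$ on $B''$, and let $\omega_1$ be a primitive on $\R^m$ of the resulting form. On $B''$ we have $\omega=\omega_1+d\eta$ for some form $\eta$, which we extend to $\R^m$. By the isotopy extension theorem, $\Phi_\tau|_{B''}$ extends to an orientation-preserving diffeomorphism of $\R^m$. Pushing $\omega_1+d\eta$ forward by it gives the flux form of a global field with nonpositive divergence, which proves the claim.

On $B$, the map $\Phi$ is a limit of compositions of short flows of the frozen fields $X_\tau$, and these flows take place inside the sets $\Phi_\tau(B'')$. Each of them is a limit of elements of $\mathcal S$.
\end{proof}

\subsection{Completing the proofs.}

\begin{proof}[Proof of Theorem~\ref{general}]
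Replacing $\Phi$ by $(1-\epsilon)\Phi$, we may assume $\max\det D\Phi<\kappa(\G)$. Choose a nondegenerate periodic orbit with $\kappa(\gamma)>\max\det D\Phi$. The perturbation in Proposition~\ref{generic} can be taken to preserve this inequality. Then $L^{-1}\Phi$ has Jacobian in $(0,1)$. By Proposition~\ref{dense}, it is a limit on $B$ of maps in $\mathcal S\subset\mathcal R(t_-,t_+)$. Lemma~\ref{kicks} shows that $\Phi$ is realizable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Sufficiency follows from Theorem~\ref{general} and Example 1. Conversely, \eqref{liouville} gives $0\leq\det D\Phi\leq1$ for any realizable map, and the Jacobian of an embedding does not vanish.
\end{proof}

\section{Discussion and extensions}

\subsection{Chaos, and prescribed invariant manifolds.}

Hyperbolic sets and hyperbolic attractors survive $C^1$-small perturbations \cite{KH}. A compact $r$-normally hyperbolic invariant manifold survives $C^r$-small perturbations, as a $C^r$-close invariant manifold \cite{HPS}. To prove Corollary~\ref{chaos}, it is therefore enough to find each behavior in the interior of $B$, for an embedding with Jacobian in $(0,\kappa(\G))$.

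For (i), take the diffeomorphism
$$\Phi(s)=\big(s_2,\dots,s_m,\ k(1-4s_2^2)+\eta s_1\big),$$
with $\eta$ chosen so that its Jacobian $(-1)^{m-1}\eta$ lies in that interval. We use the anti-integrable limit \cite{AA}. Orbits correspond to sequences satisfying
$$s_{j+1}=\pm\tfrac12\sqrt{1-(s_{j+m}-\eta s_j)/k}.$$
For large $k$ and each choice of signs, the right-hand side is a contraction on sequences in $[-1,1]$. This gives an invariant set conjugate to the shift on two symbols. The linearized equation
$$\xi_{j+1}=-(\xi_{j+m}-\eta\xi_j)/(8ks_{j+1})$$
is uniformly diagonally dominant, so the set is hyperbolic. Each value of $\xi_0$ determines exactly one bounded forward solution. There is thus one contracting direction, and there are $m-1=n-2$ expanding ones.

For (ii), take an orientation-preserving planar diffeomorphism with a Plykin attractor \cite{KH}, and contract the remaining $n-3$ coordinates strongly.

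For (iii), scale $N$ into the open cube of $\R^{n-2}$. Extend its vector field to a compactly supported field that attracts to $N$ fast enough for $r$-normal hyperbolicity. If $\varphi$ is the time-one map of the extension, take $\Phi(s,s')=(\varphi(s),\epsilon s')$ with $\epsilon>0$ small.

\subsection{When the signs do imply convergence.}

We now prove Corollary~\ref{criterion}. Suppose some component has three or more nodes. Realizing a linear contraction by Theorem~\ref{main} gives it a nondegenerate periodic orbit. The remaining nodes and edges can be added as in Example 1, so some system on $\G$ has a bounded trajectory that does not converge.

The converse is a classical planar argument, in the spirit of Olech \cite{Olech}. A system on a negative $2$-cycle has at most one equilibrium, because one nullcline is increasing and the other decreasing. Any equilibrium is a sink, and negative divergence excludes periodic orbits. By the Poincar\'e--Bendixson theorem, the backward limit set of any point in a compact invariant set contains the sink. That point must then be the sink. So the only possible nonempty compact invariant set is the equilibrium, and the same holds for a single node.

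Now consider the forward limit set of a bounded trajectory, and go through the components in cascade order. If the upstream variables are constant on this set, its projection to the next component is a compact invariant set of an autonomous system on that component. It is therefore a single point. By induction, the limit set is one equilibrium.

\subsection{Scope of the results.}

The negative $2$-cycle cannot be dropped from Theorem~\ref{general}. A single negative cycle of length three or more supports limit cycles, as in the Goodwin oscillator, but it has no horseshoes \cite{MPS}. Hyperbolic limit cycles persist when weak edges are added \cite{Sontag}. Thus $\kappa(\G)>0$ whenever $\G$ contains such a cycle, and Corollary~\ref{chaos} applies if $\G$ is also strongly connected and has a negative $2$-cycle.

Our results are approximation theorems, and they are local in phase space. The prescribed dynamics occupy a thin tube, and we make no claim about the size of its basin. In a feedback chain, the equilibrium remains locally stable.

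The construction also shows why a quantitative hypothesis like that of \cite{AS} is needed even without forcing. The term added in \eqref{modified} changes $a_{12}$ sharply and leaves $a_{21}$ alone, so the asymmetry of that link varies quickly along the orbit. Node 3 serves as the clock for this variation, which the forced example of \cite{AS} had to supply from outside.

\section{Concluding remarks}

For linear systems with negative self-loops, feedback chains are the only strongly connected networks with two or more nodes whose signs guarantee stability. For autonomous nonlinear systems, every chain with at least three nodes can approximate all return maps allowed by Liouville's formula. A stability test for these networks must therefore use information beyond the signs. Two questions remain open here: the value of $\kappa(\G)$ for the other networks of Theorem~\ref{general}, and whether Theorem~\ref{main} holds when the asymmetries must stay uniformly close to constants.

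\end{document}
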